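# The minimal order of well-conditioned compressed adaptive filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compressed adaptive filter runs a linear recursion of order $d$ and reconstructs an $s$-sparse parameter in $\mathbb R^m$ from its state. Compressive sensing suggests that $d$ can be about $s\log m$. We determine how small $d$ can be for a constant parameter and i.i.d., sparse, uniformly exciting regressors of unknown law. We allow arbitrary time-invariant gains, random designs and any reconstruction map, and require well-conditioned mean dynamics. Fix $s$ and a steady-state error of at most $2^{-s-1}$. If the state is read in white noise at a fixed signal-to-noise ratio of at least one, the least order is $m^{s/(s+1)}$ up to logarithmic factors. If the reconstruction must tolerate every perturbation of relative size $\eta$, the least order is $m\eta^{2/s}$ up to logarithmic factors, for $\eta$ between $m^{-s/(2s+2)}$ and a small constant. Thus a reconstruction as stable as $\ell_1$ minimization permits only a polylogarithmic saving over the uncompressed filter. For large $m$ and small step size, the matching randomized filter works on any fixed connected network under a cooperative information condition.

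## 1. Introduction

In a consensus least mean squares (LMS) filter, each sensor stores a vector as long as the unknown parameter and sends it to its neighbors at every step. When the parameter has $m$ entries of which only $s\ll m$ are non-zero, one would like to work with much shorter vectors.

One approach compresses the messages and keeps an $m$-dimensional estimate at each sensor (Sayin & Kozat, 2014; Gan, Chen, & Wang, 2026). A second approach compresses the filter itself (Xu, de Lamare, & Poor, 2015). Xie and Guo (2020) multiply $3s$-sparse regressors by a $d\times m$ matrix with the restricted isometry property (RIP), run consensus normalized LMS (NLMS) in $\mathbb R^d$, and reconstruct by $\ell_1$ minimization. The same architecture has since been used for Kalman filters (Li, Gan, Xie, & Lü, 2024; Li, Gan, Gu, & Lü, 2024).

The error bound of Xie and Guo (2020) contains a term proportional to the RIP constant, which can be made small with $d$ logarithmic in $m$. However, the coefficient of this term depends on the excitation of the compressed regressors, and hence on $d$. The bound therefore leaves open how large $d$ must be for the error to be small.

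The lower bounds known to us do not settle this question. Those for stable sparse recovery (Do Ba, Indyk, Price, & Woodruff, 2010) and for sketching the rows of a sparse regression (Mai et al., 2023) are logarithmic in $m$. The memory bounds of Steinhardt and Duchi (2015) limit the speed of learning, but do not give an error that persists in steady state.

In this paper we consider all time-invariant filters that are linear in their state and in the observation, followed by any reconstruction that is not fed back. Suppose that the mean dynamics has condition number at most $\Lambda$, that the reconstruction tolerates relative perturbations of size $\eta$, and that the steady-state error is at most $2^{-s-1}$. We prove that, even for uniformly exciting i.i.d. regressors,

$$d\ \ge\ \frac{c\,m\,\eta^{2/s}}{s^7\Lambda^2\log^3m}.$$

For fixed $s$ and $\Lambda$, the corresponding bound under white noise of fixed power is $m^{s/(s+1)}$ up to logarithms. We then construct a randomized filter that attains both bounds up to logarithms, in the ranges given in Theorem 3.

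The lower bound rests on pointer chasing (Nisan & Wigderson, 1993; Guha & McGregor, 2009), which Sanford, Hsu, and Telgarsky (2024) applied to recurrent networks of bounded depth. An adaptive filter runs forever and may have arbitrary internal loops, so it has no evident depth. Our main step is to show that, on a random subset of the regressors, its steady state can nevertheless be approximated in few rounds of communication.

The construction adapts the chained Gaussian sketches of Braverman et al. (2018), which build on Li, Nguyen, and Woodruff (2014). An exponent of the same form occurs in the multi-pass Schatten norm estimator of Braverman et al. We combine these chains with random signs and medians of means (Alon, Matias, & Szegedy, 1999), and show that chains of length $s$ determine an $s$-sparse parameter.

Section 2 describes the model and the algorithms, and Section 3 contains the theorems and their proofs. Section 4 treats the compressed NLMS algorithm as an example, and Section 5 concludes. Auxiliary results are collected in the Appendix.

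## 2. Problem formulation

### 2.1. Data model

Consider $n$ sensors on a connected graph with symmetric stochastic weights $a_{\ell i}$. Let $\mathcal L$ be its Laplacian and $\ell_2$ the second smallest eigenvalue of $\mathcal L$. Sensor $i$ observes

$$y_k^i=(\varphi_k^i)^T\theta+w_k^i,\qquad k\ge0. \tag{1}$$

The parameter belongs to the set $\Theta_s$ of $s$-sparse vectors in $\mathbb R^m$ with $\|\theta\|\le1$. The collections $\{(\varphi_k^i,w_k^i)\}_{i\le n}$ are i.i.d. in $k$. The noises have finite variance and zero mean given the regressors.

Let $P_i$ be the law of $\varphi_k^i$, and put $P=n^{-1}\sum_iP_i$ and $K_P=m\,\mathbb E_P[\varphi\varphi^T]$. The factor $m$ reflects that a typical coordinate of a sparse regressor is non-zero with probability of order $1/m$.

**Assumption 1** (*Cooperative information condition*). The law $P$ is supported on $3s$-sparse vectors in $[-1,1]^m$, $K_P\succeq\kappa^{-1}I$, and every row of $K_P$ has $\ell_1$-norm at most $\kappa$.

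We denote the set of these laws by $\mathcal P_s(\kappa)$. Note that $\|K_P\|\le\kappa$. Since all of $\mathbb R^m$ is excited, our lower bounds are not caused by a lack of information in the data.

### 2.2. Linear compressed adaptive filters

A *scheme of order $d$* consists of bounded measurable gains $A(\varphi)\in\mathbb R^{d\times d}$ and $b(\varphi)\in\mathbb R^d$, and a measurable map $\mathcal D:\mathbb R^d\to\mathbb R^m$. From deterministic initial states, it runs

$$x_{k+1}^i=x_k^i+\mu\Big\{b(\varphi_k^i)y_k^i-A(\varphi_k^i)x_k^i-\nu\sum_\ell a_{\ell i}(x_k^i-x_k^\ell)\Big\},\qquad \widehat\theta_k^i=\mathcal D(x_k^i). \tag{2}$$

The *design* $(A,b,\mathcal D)$ may be drawn at random, independently of the data. It may not depend on $P$ or $\theta$. The algorithm of Xie and Guo (2020) is the case

$$b(\varphi)=\frac{M\varphi}{1+\|M\varphi\|^2},\qquad A(\varphi)=b(\varphi)(M\varphi)^T. \tag{3}$$

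We next describe the scheme that will match the lower bound. Given an accuracy $\epsilon\in(0,1)$ and an integer $p\in[m^{s/(s+1)},m]$, put

$$\alpha=\frac{\epsilon}{9s^{3/2}\kappa^3},\qquad \tau=\frac{\alpha^{s+1}}{4\kappa},\qquad H_1=\Big\lceil\frac{32(18\kappa)^{2s+2}}{\tau^2}\Big\rceil .$$

Let $H_2$ be the least odd integer exceeding $8(s+2)\log m$, and put

$$H=H_1H_2,\qquad g=\frac1{4\kappa\sqrt H},\qquad \rho=\frac{\sqrt{p/m}}{18\kappa}.$$

---

**Algorithm 1** (Cascade filter).

For each branch $h\le H$, draw $M_0^h,\dots,M_s^h\in\mathbb R^{p\times m}$ with $N(0,1/p)$ entries, and diagonal matrices $Z_1^h,\dots,Z_s^h$ with uniform $\pm1$ diagonal entries $Z_t^h(j)$. All entries are independent.

The state has blocks $x^{h,t}\in\mathbb R^p$, $0\le t\le s$, so that $d=(s+1)Hp$. Run (2) with block $(h,t)$ of $b(\varphi)y-A(\varphi)x$ equal to

$$\begin{cases}2\big[g\,M_0^h\varphi\,y-x^{h,0}/m\big],&t=0,\\[2pt] 2\big[\rho\,M_t^h\varphi\,(M_{t-1}^hZ_t^h\varphi)^Tx^{h,t-1}-x^{h,t}/m\big],&1\le t\le s.\end{cases}$$

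---

**Algorithm 2** (Reconstruction from $z\in\mathbb R^d$).

1. For each tuple of coordinates $\mathbf j=(j_0,\dots,j_t)$ with $0\le t\le s$, compute
$$Y^h(\mathbf j)=g^{-1}\rho^{-t}\,\big[(M_t^h)^Tz^{h,t}\big]_{j_t}\prod_{l=1}^tZ_l^h(j_{l-1}).$$
Divide the branches into $H_2$ groups of size $H_1$, and let $\widehat F(\mathbf j)$ be the median of the group means. Put $\widehat u_j=\widehat F(j)$.
2. Let $J$ be the set of last entries of the tuples with $t\le s-1$ and $|\widehat F(\mathbf j)|\ge\alpha^s/2$. For each $j\in J$, choose one such tuple $\mathbf j$ ending in $j$, and put $\widehat K_{lj}=\widehat F(\mathbf j,l)/\widehat F(\mathbf j)$ for all $l$.
3. Output a minimizer of $\|\widehat K\vartheta-\widehat u\|_\infty$ over the $\vartheta\in\Theta_s$ supported in $J$.

---

### 2.3. Notations and definitions

We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_j$ for the standard basis vectors. Define

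$$A_P=m\,\mathbb E_P[A(\varphi)],\qquad B_P=m\,\mathbb E_P[b(\varphi)\varphi^T],\qquad x(P,\theta)=A_P^{-1}B_P\theta .$$

If all sensors have law $P$, then $x(P,\theta)$ is an equilibrium of the mean of (2), for every graph and all step sizes. We call it the *steady state*. Theorem 4 relates it to the random recursion for Algorithm 1.

**Definition 1.** A scheme is *$(\Lambda,\epsilon)$-accurate with tolerance $\eta\in(0,1]$* if the following holds for each $P\in\mathcal P_s(\kappa)$ and $\theta\in\Theta_s$. With probability at least $0.99$,

$$\|A_P\|\le\Lambda,\qquad\|A_P^{-1}\|\le1,\qquad\|x(P,\theta)\|\le1, \tag{4}$$

and $\|\mathcal D(z)-\theta\|\le\epsilon$ whenever $\|z-x(P,\theta)\|\le\eta$.

**Definition 2.** A scheme is *$(\Lambda,\epsilon)$-accurate with noise level $\eta\in(0,1]$* if the last requirement is replaced by $\|\mathcal D(x(P,\theta)+\eta\xi)-\theta\|\le\epsilon$, where $\xi\sim N(0,I_d)$ is independent of the design. The signal-to-noise ratio (SNR) is $1/(d\eta^2)$.

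The last two bounds in (4) fix the units of time and of the state. The number $\Lambda\ge1$ then plays the role of the eigenvalue spread in LMS theory.

## 3. The main results

We begin with the regressors used in the lower bound. Let $m>s$ and $L=\lfloor m/(s+1)\rfloor$, and take disjoint sets $\mathcal V_1,\dots,\mathcal V_s$ of $L$ vertices each. A vertex $v\in\mathcal V_t$ with $t<s$ owns one coordinate, and we put $f_v=e_v$. A vertex $v\in\mathcal V_s$ owns two coordinates, and we put $f_v=e_{v,0}+e_{v,1}$.

A *configuration* consists of bijections $\pi_t:\mathcal V_t\to\mathcal V_{t+1}$ for $t<s$ and a map $\pi_s:\mathcal V_s\to\{0,1\}$. It defines $L$ *chains* $(v_1,\dots,v_{s+1})$ with $v_{t+1}=\pi_t(v_t)$, each ending in a bit. It also defines $m$ regressors, which we call *atoms*:

- type $0$: $f_v$ for $v\in\mathcal V_1$, and $e_j$ for each coordinate owned by no vertex;
- type $t$, for $1\le t<s$: $f_{\pi_t(v)}-\frac12f_v$ for $v\in\mathcal V_t$;
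- type $s$: $e_{v,1-\pi_s(v)}$ for $v\in\mathcal V_s$.

For weights $\omega_\varphi\in\{1,2\}$, let $P_\omega$ give probability $\omega_\varphi/(2m)$ to each atom $\varphi$, and the remaining probability to $0$. To a chain we attach the parameter

$$\theta=\sum_{t<s}2^{-t}e_{v_t}+2^{-s}e_{v_s,v_{s+1}}\in\Theta_s. \tag{5}$$

**Lemma 1.** *Every $P_\omega$ belongs to $\mathcal P_s(32)$. The parameter (5) satisfies $f_{v_1}^T\theta=1/2$ and is orthogonal to all other atoms.*

**Proof.** The second statement follows by substitution. For the first, note that the atoms are $3$-sparse. In a suitable order they are the rows of $\Phi=I-S/2+E$. Here $S$ maps each basis vector in (5) to the next one on its chain, $E$ maps $e_{v,1-\pi_s(v)}$ to $e_{v,\pi_s(v)}$, and both vanish on the remaining basis vectors.

We have $\|S\|,\|E\|\le1$ and $E^2=ES=0$. Hence $\Phi=(I+E)(I-S/2)$ and $\|\Phi^{-1}\|\le4$. The rows and columns of $\Phi$ have $\ell_1$-norms at most $5/2$ and $2$, respectively. Therefore $K_{P_\omega}=\frac12\Phi^T\operatorname{diag}(\omega)\Phi\succeq I/32$, and its rows have $\ell_1$-norm at most $5$. ∎

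Thus the observations $y$ single out only the first vertex of the chain. The filter must find the rest through its matrix $A_P$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $m>s\ge1$, $\kappa\ge32$ and $\epsilon\le2^{-s-1}$. If a scheme of order $d$ is $(\Lambda,\epsilon)$-accurate with tolerance $\eta$, or with noise level $\eta$, then*

$$d\ \ge\ \frac{c\,m\,\eta^{2/s}}{s^7\Lambda^2\log^3m}. \tag{6}$$

**Proof.** We may assume $d\le m$. For a sufficiently large absolute constant $C_0$, put

$$\beta=\lceil C_0sd\log m\rceil,\qquad N=16s^3\beta,\qquad \lambda=4\Lambda\sqrt{N/L},\qquad q=600s\lambda\log(2d).$$

Since $L\ge m/(4s)$, it suffices to prove $150q>\eta^{1/s}$. Suppose the contrary. Then $1/m\le\lambda\le q\le1/150$ and $2N\le L$.

Independently of the design, choose a uniform configuration, a uniform pair of disjoint sets $\mathcal I,\mathcal I'$ of $N$ chains each, and a uniform chain in $\mathcal I$. Let $\theta$ be the parameter of this chain, let $P$ have all weights equal to $1$, and write $x=x(P,\theta)$. With $C_\varphi=(A(\varphi)-A(0))/2$, Lemma 1 gives

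$$A_{P_\omega}=mA(0)+\sum_\varphi\omega_\varphi C_\varphi,\qquad B_P\theta=\tfrac14b(f_{v_1}). \tag{7}$$

*Step 1: most atoms have small gains.* Fix the configuration and take independent uniform signs $\sigma_\varphi$. By (7), $\sum\sigma_\varphi C_\varphi$ is the difference of the matrices $A_{P_\omega}$ for $\omega=(3\pm\sigma)/2$. By (4), its norm exceeds $2\Lambda$ with probability at most $0.02$. Markov's inequality shows that, with probability at least $0.89$, the design satisfies

$$\Pr\nolimits_\sigma\Big\{\Big\|\sum\sigma_\varphi C_\varphi\Big\|>2\Lambda\Big\}<\tfrac3{16}.$$

Fix such a design and a unit vector $z$, and let $Q=\|\sum\sigma_\varphi C_\varphi z\|^2$. Expanding the square gives $\mathbb EQ^2\le3(\mathbb EQ)^2$. If $\mathbb EQ>0$, the Paley–Zygmund inequality yields $\Pr\{Q>\mathbb EQ/4\}\ge3/16$. Hence $\mathbb EQ\le16\Lambda^2$. The same argument applies to the transposes, so

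$$\sum C_\varphi^TC_\varphi\preceq16\Lambda^2I,\qquad\sum C_\varphi C_\varphi^T\preceq16\Lambda^2I. \tag{8}$$

Call an atom *heavy* if $\|C_\varphi\|>\lambda$, and *light* otherwise. This property depends only on the atom and the design. Taking the trace in (8) shows that at most $16\Lambda^2d/\lambda^2=dL/N$ atoms are heavy.

*Step 2: sampling gives a small perturbation.* Condition on a configuration and a design satisfying (8). Each chain has one atom of each of the types $1,\dots,s$. The expected number of heavy atoms of these types on $\mathcal I$ is at most $d$. So there are at most $100d$ of them with probability at least $0.99$.

Let $\Delta_t$ be the sum of $C_\varphi$ over the light atoms of type $t$ on $\mathcal I$, and define $\Delta_t'$ from $\mathcal I'$ in the same way. These two matrices have the same mean. Apply Lemma A.2 to the $L$ matrices of type $t$, with the heavy ones replaced by zero. Its hypotheses hold by (8), and it gives $\mathbb E\|\Delta_t-\Delta_t'\|\le6\lambda\log(2d)$. Hence, with probability at least $0.99$,

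$$\|\Delta\|\le q,\qquad\text{where }\Delta=\sum_{t=1}^s(\Delta_t-\Delta_t'). \tag{9}$$

Let $\mathcal G$ be the event that (4), (8), (9) and the bound $100d$ all hold. The event $\mathcal G$ and the reconstruction requirement of Definition 1 or 2 hold together with probability at least $0.86$.

*Step 3: a protocol that approximates $x$.* Make public the design, all chains outside $\mathcal I$, and the set $\mathcal I'$. This determines which $N$ vertices of each $\mathcal V_t$ lie on $\mathcal I$. Give player $t$ the restriction of $\pi_t$ to those vertices. Conditionally on the public data, these restrictions and $v_1$ are independent and uniform, as in Lemma A.1.

In round $0$, each player announces the heavy atoms of that player's type on $\mathcal I$. By (7), everyone can now compute

$$\overline A=A_P-\Delta,$$

because the light atoms of types $1,\dots,s$ on $\mathcal I$ cancel and all other terms are public. Next $v_1$ is announced, and everyone computes $B_P\theta$ and $x^{(0)}=\overline A^{-1}B_P\theta$.

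In round $k=1,\dots,s-1$, player $t$ announces a vector $r_t^{(k)}$. It is obtained by rounding the entries of $\Delta_tx^{(k-1)}$ to multiples of $m^{-s-3}$ in $[-m,m]$. Everyone then computes

$$x^{(k)}=\overline A^{-1}\Big(B_P\theta-\sum_tr_t^{(k)}+\sum_t\Delta_t'x^{(k-1)}\Big).$$

To define the protocol outside $\mathcal G$, truncate each list after $100d$ atoms, and send zeros if the computed matrix is singular. Every message then fits in $\beta$ bits.

On $\mathcal G$ we have $\|\overline A^{-1}\|\le2$ and $x=\overline A^{-1}(B_P\theta-\Delta x)$. We claim that

$$\|x^{(k)}-x\|\le(3q)^{k+1},\qquad0\le k\le s-1. \tag{10}$$

For $k=0$ the left side is at most $2q$. Suppose that (10) holds for $k-1$. Then $\|x^{(k-1)}\|\le2$, so $\|\Delta_tx^{(k-1)}\|\le2N\lambda\le m$. The total rounding error in round $k$ is therefore at most $s\sqrt d\,m^{-s-3}\le m^{-s-1}$. Since $2m^{-s-1}\le q^s\le q^{k+1}$, we obtain

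$$\|x^{(k)}-x\|\le2q(3q)^k+2m^{-s-1}\le(3q)^{k+1}.$$

This proves (10). In particular, $\|x^{(s-1)}-x\|\le\eta/50$ on $\mathcal G$.

*Step 4: the contradiction.* Under Definition 1, put $\widehat\theta=\mathcal D(x^{(s-1)})$. Under Definition 2, put $\widehat\theta=\mathcal D(x^{(s-1)}+\eta\xi)$. In the second case, on $\mathcal G$, the laws $N(x,\eta^2I)$ and $N(x^{(s-1)},\eta^2I)$ are at total variation distance at most $\|x^{(s-1)}-x\|/(2\eta)\le0.01$. In both cases, $\|\widehat\theta-\theta\|\le2^{-s-1}$ with probability at least $0.85$.

When this happens, (5) shows that the larger of $\widehat\theta_{v_s,0}$ and $\widehat\theta_{v_s,1}$ identifies the bit $v_{s+1}$. But by Lemma A.1, this bit cannot be guessed with probability above $1/2+s\sqrt{s\beta/N}=3/4$. ∎

**Remark 1.** (i) The classes $\mathcal P_s(\kappa)$ and $\Theta_s$ increase with $s$. For a larger error $\epsilon$, the bound (6) therefore holds with $s$ replaced by any positive integer $t\le s$ such that $\epsilon\le2^{-t-1}$.

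(ii) Polynomial precision helps little when $s$ is large. For fixed $s$ and $\Lambda$, a tolerance $\eta=m^{-C}$ still requires $d\ge m^{1-2C/s-o(1)}$.

(iii) A weaker bound holds for deterministic schemes with no assumption on conditioning or noise. If $d^2<m$, there is a relation $\sum_jc_j(A(e_j)-A(0))=0$ with $\max_j|c_j|=c_l=1$ for some $l$. Let $P^\pm$ give probability $(3\pm c_j)/(4m)$ to $e_j$ and the rest to $0$. Then $A_{P^+}=A_{P^-}$ and $B_{P^+}e_l/2=B_{P^-}e_l$. The parameters $e_l/2$ and $e_l$ thus give the same steady state, and the error is at least $1/4$ for one of them.

We now turn to the upper bound. Write $K=K_P$ and $u=K\theta$, and define

$$F(j_0,\dots,j_t)=K_{j_tj_{t-1}}\cdots K_{j_1j_0}u_{j_0}.$$

The next lemma shows that these products, for $t\le s$, determine $\theta$.

**Lemma 2.** *Let $P\in\mathcal P_s(\kappa)$ and $\theta\in\Theta_s$. If $|\widehat F(\mathbf j)-F(\mathbf j)|\le\tau$ for all tuples with $t\le s$, then the output $\widehat\theta$ of Algorithm 2 satisfies $\|\widehat\theta-\theta\|\le\epsilon$.*

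**Proof.** For $j\in J$ we have $|\widehat K_{lj}-K_{lj}|\le2(1+\kappa)\tau/\alpha^s\le\alpha$. Hence every $\vartheta\in\Theta_s$ supported in $J$ satisfies

$$\|(\widehat K\vartheta-\widehat u)-K(\vartheta-\theta)\|_\infty\le2\sqrt s\,\alpha. \tag{11}$$

Call $j$ *reachable* if there are distinct indices $j_0,\dots,j_t=j$ in the support of $\theta$ such that $|u_{j_0}|\ge\alpha$ and $|K_{j_lj_{l-1}}|\ge\alpha$ for all $l$. In that case $t\le s-1$ and $|F(j_0,\dots,j_t)|\ge\alpha^s$, so $j\in J$.

Write $\theta=\theta'+\theta''$, where $\theta'$ is the restriction of $\theta$ to the reachable indices. If $\theta''_j\ne0$, then $|u_j|<\alpha$, and $|K_{jl}|<\alpha$ for every reachable $l$. Therefore

$$\kappa^{-1}\|\theta''\|^2\le(\theta'')^TK\theta''=(\theta'')^Tu-(\theta'')^TK\theta'\le2s\alpha\|\theta''\|.$$

The vector $\theta'$ is feasible in step 3 of Algorithm 2. Applying (11) to $\widehat\theta$ and to $\theta'$ gives

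$$\|K(\widehat\theta-\theta)\|_\infty\le\|K\theta''\|_\infty+4\sqrt s\,\alpha\le6s\kappa^2\alpha .$$

Since $\widehat\theta-\theta$ is $2s$-sparse and $K\succeq\kappa^{-1}I$, it follows that $\|\widehat\theta-\theta\|\le\kappa\sqrt{2s}\cdot6s\kappa^2\alpha\le\epsilon$. ∎

**Theorem 2.** *Fix $s\ge1$, $\kappa\ge1$ and $\epsilon\in(0,1)$. There are constants $C_1$, $m_0$ and $c_1\in(0,1)$ such that the following holds for $m\ge m_0$ and every integer $p\in[m^{s/(s+1)},m]$. Algorithms 1 and 2 form a scheme of order $d\le C_1p\log m$. It is $(3,\epsilon)$-accurate with tolerance $c_1(p/m)^{s/2}$, and also with every noise level at most $d^{-1/2}$.*

**Proof.** The bound on $d$ follows from the choice of $H$. Fix $P$ and $\theta$. We have $A_P=2(I-T_P)$, where $T_P$ maps block $(h,t-1)$ to block $(h,t)$ by the matrix $\rho M_t^hKZ_t^h(M_{t-1}^h)^T$.

By Lemma A.3 and a union bound, the following hold with probability $1-o(1)$: every block of $T_P$ has norm at most $9\rho\kappa\sqrt{m/p}=1/2$; $\|M_0^hu\|\le3\kappa$ for every $h$; and every column of every $M_t^h$ has norm at most $3$. Then $\|T_P\|\le1/2$, so

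$$\|A_P\|\le3,\qquad z^TA_Pz\ge\|z\|^2\quad\text{for all }z. \tag{12}$$

The steady state $x=x(P,\theta)$ is given by

$$x^{h,0}=gM_0^hu,\qquad x^{h,t}=\rho M_t^hKZ_t^h(M_{t-1}^h)^Tx^{h,t-1}.$$

Hence $\|x\|^2\le\frac43\cdot9Hg^2\kappa^2<1$, and (4) holds with $\Lambda=3$.

We next compute the unconditional moments of $Y^h(\mathbf j)$ at $z=x$. Drop the index $h$, and put $W_t=M_t^TM_t$ and $\chi_t=g^{-1}\rho^{-t}M_t^Tx^t$. Then

$$\chi_0=W_0u,\qquad\chi_t=W_tKZ_t\chi_{t-1}.$$

Since $\mathbb EW_t=I$, averaging over the Gaussian matrices and then over the signs gives $\mathbb EY(\mathbf j)=F(\mathbf j)$.

Let $\Sigma_t=\mathbb E[\chi_t\chi_t^T]$. For a fixed symmetric matrix $Q$, the Gaussian fourth moment formula gives

$$\mathbb E[W_tQW_t]=(1+1/p)Q+(\operatorname{tr}Q/p)I.$$

Consequently $\operatorname{tr}\Sigma_t\le(3\kappa^2m/p)^{t+1}$, $\|\Sigma_0\|\le3\kappa^2$, and

$$\|\Sigma_t\|\le2\kappa^2\|\Sigma_{t-1}\|+\kappa^2(3\kappa^2)^t\,\frac{(m/p)^t}{p}.$$

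The condition $p\ge m^{s/(s+1)}$ says exactly that $(m/p)^s\le p$. By induction, $\|\Sigma_t\|\le(3\kappa^2)^{t+1}$ for $t\le s$.

White noise of level at most $d^{-1/2}$ adds to $Y(\mathbf j)$ an uncorrelated centered term of variance at most $g^{-2}\rho^{-2s}/(Hp)\le16\kappa^2(18\kappa)^{2s}$. With or without this noise, the variables $Y^h(\mathbf j)$ are thus independent in $h$, with mean $F(\mathbf j)$ and variance at most $(18\kappa)^{2s+2}$.

By Chebyshev's inequality, a group mean differs from $F(\mathbf j)$ by more than $\tau/2$ with probability at most $1/8$. By Hoeffding's inequality, this happens for at least $3/8$ of the groups with probability at most $e^{-H_2/8}\le m^{-s-2}$. There are at most $(s+1)m^{s+1}$ tuples. So with probability $1-o(1)$, for every tuple, more than $5/8$ of the group means are within $\tau/2$ of $F(\mathbf j)$. Lemma 2 now proves the statement about white noise.

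Finally, let $\|z-x\|\le\tau\rho^s/(192\kappa)=c_1(p/m)^{s/2}$, which defines $c_1$. When $x$ is replaced by $z$, the average over $h$ of the absolute change in $Y^h(\mathbf j)$ is at most

$$3g^{-1}\rho^{-s}\|z-x\|/\sqrt H\le\tau/16.$$

At most $1/8$ of the group means therefore move by more than $\tau/2$. Every median stays within $\tau$ of $F(\mathbf j)$, and Lemma 2 applies again. ∎

Theorems 1 and 2 together determine the minimal order.

**Theorem 3.** *Fix $s\ge1$, $\kappa\ge32$, $\Lambda\ge3$ and $0<\epsilon\le2^{-s-1}$. Up to factors polylogarithmic in $m$, the least order of a $(\Lambda,\epsilon)$-accurate scheme is*

*(i) $m^{s/(s+1)}$ at any fixed SNR of at least one;*

*(ii) $m\eta^{2/s}$ with tolerance $\eta$, for $m^{-s/(2s+2)}\le\eta\le c_1$.*

**Proof.** For (i), substitute $\eta^2=1/(d\cdot\mathrm{SNR})$ into (6). This shows that $d^{1+1/s}$ is at least a constant times $m/\log^3m$. For the upper bound, take $p=\lceil m^{s/(s+1)}\rceil$ in Theorem 2. For (ii), use (6) and take $p=\lceil m(\eta/c_1)^{2/s}\rceil$. ∎

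It remains to show that the recursion itself achieves this accuracy when the sensors have different laws. No single sensor needs to be exciting.

**Theorem 4.** *Fix $s,\kappa,\epsilon$ as in Theorem 2, a connected weighted graph, and $\nu>0$. Let $m$ be sufficiently large and let $p\in[m^{s/(s+1)},m]$ be an integer. Consider the model (1) under Assumption 1. For every $\theta\in\Theta_s$, Algorithms 1 and 2 satisfy*

$$\liminf_{\mu\to0}\ \liminf_{k\to\infty}\ \Pr\Big\{\max_i\|\widehat\theta_k^i-\theta\|\le\epsilon\Big\}\ge0.98 .$$

**Proof.** Since $0\preceq K_{P_i}\preceq nK_P$, Lemma A.3 gives $\|A_{P_i}\|\le3n$ and $\|B_{P_i}\theta\|\le2n$ for all $i$, with probability $1-o(1)$. With probability at least $0.98$, these bounds, (12), and the conclusion of Theorem 2 for the tolerance $\eta=c_1(p/m)^{s/2}$ all hold. Fix such a design, and note that $\eta\ge c_1m^{-1/2}$.

Put $G=\operatorname{diag}\{A_{P_i}\}+m\nu\mathcal L\otimes I_d$ and $\Gamma=m\nu\ell_2$. For $X\in\mathbb R^{nd}$, let $X'$ be its orthogonal projection onto the vectors with $n$ equal blocks, and let $X''=X-X'$. (If $n=1$, all terms involving $X''$ are absent.) For $\Gamma\ge42n^2$, (12) gives

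$$X^TGX\ge\|X'\|^2-6n\|X'\|\|X''\|+(\Gamma-3n)\|X''\|^2\ge\tfrac12\|X'\|^2+\tfrac\Gamma2\|X''\|^2. \tag{13}$$

The mean of (2) has the equilibrium $X^*=G^{-1}\operatorname{col}\{B_{P_i}\theta\}$. Let $x=x(P,\theta)$ and $U=X^*-\operatorname{col}\{x,\dots,x\}$. The blocks of $GU$ are $B_{P_i}\theta-A_{P_i}x$. They sum to zero and have norm at most $5n$.

Thus (13) yields $\|U''\|\le10n^{3/2}/\Gamma$. Summing the blocks of $GU$ and using $\|A_P^{-1}\|\le1$ gives $\|U'\|\le3n\|U''\|$. Hence $\|U\|=O(1/m)$, which is at most $\eta/2$ for large $m$.

The deviation $\widetilde X_k=\operatorname{col}\{x_k^i\}-X^*$ satisfies $\widetilde X_{k+1}=(I-\mu G_k)\widetilde X_k+\mu\zeta_k$. Here the pairs $(G_k,\zeta_k)$ are i.i.d., $G_k$ is bounded with mean $G/m$, and $\zeta_k$ has zero mean and finite variance. By (13),

$$\mathbb E\|\widetilde X_{k+1}\|^2\le(1-\mu/m+C_2\mu^2)\,\mathbb E\|\widetilde X_k\|^2+C_2\mu^2,$$

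where $C_2$ does not depend on $\mu$ or $k$. Therefore $\limsup_k\mathbb E\|\widetilde X_k\|^2=O(\mu)$.

Whenever $\|\widetilde X_k\|\le\eta/2$, every $x_k^i$ is within $\eta$ of $x$, and every estimate is within $\epsilon$ of $\theta$. Markov's inequality and Fatou's lemma over the design complete the proof. ∎

## 4. An example

Consider the compressed NLMS algorithm (3) with $\kappa\ge32$. Suppose that the RIP constants of $M$ satisfy $\delta_{3s}+3\delta_{4s}<2$, and that $MM^T$ has condition number $\chi<\infty$. For a Gaussian $M$ with $d\le m/4$, $\chi$ is bounded by an absolute constant with high probability. Under this RIP condition, $\ell_1$ minimization with radius $r$ recovers $\theta$ within $C_sr$ from any vector within $r$ of $M\theta$ (Candès, Romberg, & Tao, 2006). We may take $C_s\ge1$.

Since $\|M\varphi\|^2\le6s$, every $P\in\mathcal P_s(\kappa)$ satisfies

$$MK_PM^T/(1+6s)\preceq A_P\preceq MK_PM^T.$$

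In particular, the compressed information condition of Xie and Guo (2020) holds. After multiplying $A$ and $b$ by a common constant, the first two bounds in (4) hold with $\Lambda=(1+6s)\kappa^2\chi$.

Suppose that the bias $\|x(P,\theta)-M\theta\|$ is at most $r_0=2^{-s-2}/C_s$ for all $P\in\mathcal P_s(\kappa)$ and $\theta\in\Theta_s$. Then $\|x(P,\theta)\|\le2$. Halve $b$, and apply $\ell_1$ minimization with radius $2r_0$ to twice the state. The resulting scheme is $(\Lambda,2^{-s-1})$-accurate with tolerance $r_0/2$. Theorem 1 gives

$$d\ge c'm/\log^3m,$$

where $c'>0$ depends only on $s,\kappa,\chi$ and $C_s$.

This is consistent with Theorem 2 of Xie and Guo (2020). It shows that, for fixed $s$, bounded $\chi$ and $d=o(m/\log^3m)$, the bias term in that theorem cannot tend to zero uniformly over $\mathcal P_s(\kappa)$ and $\Theta_s$, however small the RIP constant is.

## 5. Concluding remarks

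For fixed sparsity and small error, we have found the minimal order of well-conditioned linear compressed adaptive filters up to logarithms. It is $m^{s/(s+1)}$ at a fixed SNR of at least one, and nearly $m$ when the reconstruction has a constant tolerance.

The lower bound does not cover time-varying gains or filters that feed the reconstructed estimate back, and it weakens when $\Lambda$ is a power of $m$. The upper bound holds with high probability for each fixed law and parameter. It counts the dimension of the state and of the messages, excluding the storage of the design. Its reconstruction takes time $m^{O(s)}$, and we claim no optimal convergence rate.

It remains open whether the dependence on $\Lambda$ can be removed, and whether one deterministic design can attain the exponent $s/(s+1)$ for all laws at once.

## Appendix. Pointer chasing and random matrices

The first lemma is a version of the standard pointer chasing bound (Nisan & Wigderson, 1993; Guha & McGregor, 2009). We include the usual information argument because we need permutations and simultaneous messages.

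**Lemma A.1.** *Let $V_1,\dots,V_s$ have $N$ elements each. Let the bijections $\pi_t:V_t\to V_{t+1}$ $(t<s)$, the map $\pi_s:V_s\to\{0,1\}$ and the vertex $v_1\in V_1$ be independent and uniform, and put $v_{t+1}=\pi_t(v_t)$. Player $t$ knows $\pi_t$. In each of the rounds $0,\dots,s-1$, all players simultaneously announce $\beta$ bits, and $v_1$ is announced after round $0$. Then any guess of $v_{s+1}$ from the messages and $v_1,\dots,v_s$ is correct with probability at most $1/2+s\sqrt{s\beta/N}$.*

**Proof.** For a uniform bijection $\pi$ and non-negative functions $\phi_v$, Theorem 1.1 of Carlen, Lieb, and Loss (2006) states that

$$\mathbb E\prod_v\phi_v(\pi(v))\le\prod_v\big(\mathbb E\,\phi_v(\pi(v))^2\big)^{1/2}.$$

For independent bits, the same inequality is immediate. Let $Q$ be any law of $\pi_t$, with marginals $Q_v$, and let $\phi_v^2$ be the density of $Q_v$ with respect to the uniform law. The variational formula for relative entropy gives

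$$\sum_vD(Q_v\,\|\,\mathrm{unif})\le2D(Q\,\|\,\mathrm{unif}). \tag{14}$$

Let $\mathcal T_t$ consist of $v_1,\dots,v_t$ and the messages of rounds $0,\dots,t-1$. Let $\varepsilon_t$ be the expected total variation distance between the law of $v_{t+1}$ given $\mathcal T_t$ and the uniform law. Thus $\varepsilon_0=0$. Each value of $\mathcal T_t$ defines a product set of inputs $(v_1,\pi_1,\dots,\pi_s)$, so the inputs are independent given $\mathcal T_t$.

Fix $t\ge1$, and let $R$ consist of $\mathcal T_{t-1}$ and the message of player $t$ in round $t-1$. The rest of $\mathcal T_t$ is a function of $\mathcal T_{t-1}$ and the inputs other than $\pi_t$. Therefore $\pi_t$ has the same law given $\mathcal T_t$ as given $R$, and $v_t$ has the same law given $R$ as given $\mathcal T_{t-1}$.

Given the other inputs, $R$ is determined by $t$ messages of player $t$. Hence the mutual information satisfies $I(\pi_t;R)\le t\beta$.

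Let $\delta(R,v)$ be the total variation distance between the law of $\pi_t(v)$ given $R$ and the uniform law. By Pinsker's inequality, Jensen's inequality and (14),

$$\varepsilon_t=\mathbb E\,\delta(R,v_t)\le\varepsilon_{t-1}+\frac1N\sum_v\mathbb E\,\delta(R,v)\le\varepsilon_{t-1}+\sqrt{t\beta/N}.$$

A guess based on $\mathcal T_s$ succeeds with probability at most $1/2+\varepsilon_s$, which proves the lemma. ∎

**Lemma A.2.** *Let $C_1,\dots,C_L$ be $d\times d$ matrices of norm at most $\lambda$. Suppose that $\frac NL\sum C_iC_i^T$ and $\frac NL\sum C_i^TC_i$ have norm at most $\lambda^2$. For a uniform $N$-element subset $\mathcal I$ of the indices,*

$$\mathbb E\Big\|\sum_{i\in\mathcal I}C_i-\frac NL\sum_{i=1}^LC_i\Big\|\le3\lambda\log(2d).$$

**Proof.** The expectation of a convex function of the sample sum does not decrease when we sample with replacement (Hoeffding, 1963, Theorem 4; see Gross & Nesme, 2010, for matrices). The centered summands are then independent and have norm at most $2\lambda$, and their sum has matrix variance at most $\lambda^2$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) bounds the expectation by $\lambda\sqrt{2\log(2d)}+\frac23\lambda\log(2d)\le3\lambda\log(2d)$. ∎

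**Lemma A.3.** *Let $p\le m$, let $M\in\mathbb R^{p\times m}$ have independent $N(0,1/p)$ entries, and let $Y$ be a fixed matrix with $m$ rows and rank at most $p$. Each of the bounds $\|M\|\le3\sqrt{m/p}$ and $\|MY\|\le3\|Y\|$ fails with probability at most $e^{-p/2}$.*

**Proof.** The norm of a standard Gaussian $a\times b$ matrix exceeds $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). Apply this with $t=\sqrt p$ to $\sqrt p\,M$ and to its restriction to the range of $Y$. ∎

## References

Alon, N., Matias, Y., & Szegedy, M. (1999). The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58(1), 137–147.

Braverman, V., Chestnut, S. R., Krauthgamer, R., Li, Y., Woodruff, D. P., & Yang, L. F. (2018). Matrix norms in data streams: Faster, multi-pass and row-order. In *Proc. ICML*. arXiv:1609.05885.

Candès, E. J., Romberg, J. K., & Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59(8), 1207–1223.

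Carlen, E., Lieb, E. H., & Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 13(1). arXiv:math/0508096.

Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the geometry of Banach spaces*, Vol. 1 (pp. 317–366). North-Holland.

Do Ba, K., Indyk, P., Price, E., & Woodruff, D. P. (2010). Lower bounds for sparse recovery. In *Proc. SODA*. arXiv:1106.0365.

Gan, D., Chen, S., & Wang, Y. (2026). Tracking analysis of compressed-communication distributed adaptive estimation for time-varying parameters. arXiv:2610.39229.

Gross, D., & Nesme, V. (2010). Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.

Guha, S., & McGregor, A. (2009). Stream order and order statistics: Quantile estimation in random-order streams. *SIAM Journal on Computing*, 38(5), 2044–2059.

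Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 13–30.

Li, R., Gan, D., Gu, H., & Lü, J. (2024). Distributed state estimation for sparse stochastic systems based on compressed sensing. *IEEE Transactions on Circuits and Systems II*.

Li, R., Gan, D., Xie, S., & Lü, J. (2024). Stability and performance analysis of the compressed Kalman filter algorithm for sparse stochastic systems. *Science China Technological Sciences*.

Li, Y., Nguyen, H. L., & Woodruff, D. P. (2014). On sketching matrix norms and the top singular vector. In *Proc. SODA*.

Mai, T., Munteanu, A., Musco, C., Rao, A. B., Schwiegelshohn, C., & Woodruff, D. P. (2023). Optimal sketching bounds for sparse linear regression. arXiv:2304.02261.

Nisan, N., & Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 211–219.

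Sanford, C., Hsu, D., & Telgarsky, M. (2024). Transformers, parallel computation, and logarithmic depth. arXiv:2402.09268.

Sayin, M. O., & Kozat, S. S. (2014). Compressive diffusion strategies over distributed networks for reduced communication load. *IEEE Transactions on Signal Processing*, 62(20), 5308–5323.

Steinhardt, J., & Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. In *Proc. COLT*.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2), 1–230.

Xie, S., & Guo, L. (2020). Analysis of compressed distributed adaptive filters. *Automatica*, 112, 108707.

Xu, S., de Lamare, R. C., & Poor, H. V. (2015). Distributed compressed estimation based on compressive sensing. *IEEE Signal Processing Letters*, 22(9), 1311–1315.
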